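# Finite-Time Escape and the Safe Region of Geometric Adaptive Control on SO(3) with State Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the safety guarantee of the barrier-based adaptive attitude controller of Kulumani, Poole, and Lee can be extended. For every inertia matrix and every single keep-out cone, we construct a smooth, attitude-dependent disturbance model with one unknown parameter for which no positive gains make that controller globally safe. From an open set of feasible, rapidly rotating initial states, the angular velocity becomes infinite in finite time and the clearance from the cone has infimum zero. This occurs even when the true disturbance and its initial estimate both vanish. Conversely, for every smooth attitude-dependent disturbance model, the controller is safe up to an explicit radius of order $1/c$ when the weight $c$ of the attitude error in its update law is small. The construction shows that this order is optimal. For a spherical body, the worst-case leading constant is determined within a factor $\csc^2(\theta/2)$, where $\theta$ is the half angle of the cone.

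## I. Introduction

A spacecraft that carries an optical instrument must often keep it outside a cone about a bright object. Barrier potentials enforce such a constraint by explicit feedback [1]. Without disturbances, the mechanical energy of the controlled body cannot increase. Since the potential is infinite on the cone, the motion is safe at every initial angular velocity.

Kulumani, Poole, and Lee [2] formulated this method on $\mathsf{SO}(3)$ and combined it with an adaptive update law of the type used in [3]; see also the journal version [4]. The estimate is driven by the angular velocity plus $c$ times the gradient of the potential. The analysis in [2] restricts $c$ through a bound on the derivative of this gradient. No such bound holds up to the cone, so the argument covers only motions that keep a prescribed distance from it. It leaves open whether the barrier still guarantees safety once adaptation is switched on.

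Other methods treat uncertainty by changing the controller. Adaptive control barrier functions select the update law from the safety condition [5]. A recent design on $\mathsf{SO}(3)$ combines a logarithmic barrier with sliding mode control and a known disturbance bound [6]. Parameter windup under a persistently active constraint has been observed in a manipulator study [7]. None of these works determines the safe region of the controller in [2].

Finite escape is a familiar danger when adaptive control is applied to rapidly growing nonlinearities [8]. The situation here is different. The disturbance is bounded and matched, and the closed loop has solutions for all time if either the barrier or the adaptation is removed.

This paper shows that their combination can escape in finite time, for every rigid body and every positive choice of gains. A body that slides rapidly along the constraint presses against the barrier with a moment proportional to the square of its speed. The update law integrates that moment. For a suitable disturbance model, the resulting estimation error accelerates the slide.

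We also prove a matching guarantee for disturbance models that depend only on the attitude. It holds arbitrarily close to the cone and requires no bound on the derivatives of the potential. Together, the results show that the worst-case safe radius has order exactly $1/c$ as $c\to0$.

## II. Problem Formulation

### A. Attitude Dynamics

The attitude $R\in\mathsf{SO}(3)$ and the body angular velocity $\Omega\in\mathbb R^3$ satisfy

$$
J\dot\Omega+\Omega\times J\Omega=u+W(R)\Delta,\qquad \dot R=R\hat\Omega, \tag{1}
$$

where $\hat xy=x\times y$. The inertia $J$ is symmetric and positive definite, with extreme eigenvalues $\lambda_m\le\lambda_M$. The parameter $\Delta\in\mathbb R^p$ is constant and unknown.

The regressor $W:\mathsf{SO}(3)\to\mathbb R^{3\times p}$ is known and smooth. Dependence on $\Omega$, which [2] also permits, is not considered here. We let $B_W$ and $L$ be constants such that, along every motion,

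$$
\|W\|\le B_W,\qquad \|\dot W\|\le L\|\Omega\|. \tag{2}
$$

### B. State Inequality Constraint

Let $r$ be a body-fixed unit vector, and let $v_i$ be finitely many inertial unit vectors. The feasible set is

$$
\mathcal S=\{R:\ r^TR^Tv_i<\cos\theta_i\ \text{ for all } i\}.
$$

We allow $0<\theta_i<\pi$, whereas [2] assumes $\theta_i\le\pi/2$. For a desired attitude $R_d\in\mathcal S$, the error function of [2] is

$$
\Psi=A\Big[1-\frac1\alpha\sum_i\ln\frac{\cos\theta_i-r^TR^Tv_i}{1+\cos\theta_i}\Big],\qquad A=\tfrac12\operatorname{tr}[G(I-R_d^TR)], \tag{3}
$$

where $\alpha>0$ and $G$ is diagonal and positive definite. Its sublevel sets are compact subsets of $\mathcal S$. Its gradient $e_R$ is defined by $\dot\Psi=e_R\cdot\Omega$.

The escaping motions follow the first constraint. We write $v=v_1$, $\theta=\theta_1$, and

$$
\Gamma=R^Tv,\qquad h=r\cdot\Gamma,\qquad d=\cos\theta-h,\qquad n=r\times\Gamma,\qquad \mu=n\cdot J^{-1}n.
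$$

Thus $d$ is the clearance, and $\Sigma=\{R:d=0\}$ is the boundary of this constraint. In Propositions 4 and 5 we assume that **the other constraints, if any, hold strictly on $\Sigma$**. This is automatic for a single cone or for disjoint closed cones.

Let $q(x)=(r\cdot x)(\Gamma\cdot x)-h\|x\|^2$, and let $q(\cdot,\cdot)$ be the associated symmetric bilinear form. The kinematics give

$$
\dot\Gamma=\Gamma\times\Omega,\qquad \dot h=n\cdot\Omega,\qquad \dot n\cdot\Omega=q(\Omega). \tag{4}
$$

### C. Adaptive Control System

For positive gains $k_R,k_\Omega,k_\Delta,c$, the controller of [2, Proposition 5] is

$$
u=-k_Re_R-k_\Omega\Omega+\Omega\times J\Omega-W\bar\Delta,\qquad \dot{\bar\Delta}=k_\Delta W^T(\Omega+ce_R).
$$

With $e_\Delta=\Delta-\bar\Delta$, the closed loop on $\mathcal S\times\mathbb R^3\times\mathbb R^p$ consists of the kinematics and

$$
J\dot\Omega=-k_Re_R-k_\Omega\Omega+We_\Delta,\qquad \dot e_\Delta=-k_\Delta W^T(\Omega+ce_R). \tag{5}
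$$

We set $\gamma=ck_\Delta/k_R$ and measure the size $\varrho\ge0$ of a state by

$$
\varrho^2=\|e_\Delta\|^2+k_\Delta(\Omega\cdot J\Omega+2k_R\Psi).
$$

The *safe radius* $\varrho^*$ is the supremum of all $s$ such that every solution with $\varrho(0)<s$ exists, with $R(t)\in\mathcal S$, for all $t\ge0$.

A solution *escapes* at a finite time $t_e$ if

$$
\lim_{t\uparrow t_e}\|\Omega(t)\|=\infty,\qquad \liminf_{t\uparrow t_e}d(t)=0.
$$

Its control input is then unbounded, since $\frac{d}{dt}\frac12\Omega\cdot J\Omega=\Omega\cdot(u+W\Delta)$.

## III. Limits of Adaptive Control on SO(3) with Inequality Constraints

We first give conditions under which the barrier is effective. We then construct a sliding motion along the constraint and use it to bound the safe radius from above.

### A. Guaranteed Safe Region

The guarantee follows from shifting the estimation error by a multiple of the angular momentum, which removes $e_R$ from its dynamics. Shifts of this kind are known from immersion and invariance [9] and from integral control of port-Hamiltonian systems [10]. Here the shift is used only in the analysis.

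**Proposition 1 (Safe Region).** Define

$$
\gamma_0=\gamma\lambda_MB_W^2,\qquad k_c=k_\Omega-\gamma_0-\frac{c}{2k_R}(k_\Omega+\gamma_0)^2.
$$

Suppose that the initial state satisfies

$$
cL\lambda_M\big(1+\gamma B_W\sqrt{\lambda_M/k_\Delta}\big)\varrho(0)<k_Rk_c. \tag{6}
$$

Then the solution exists for all $t\ge0$, the quantities $\Psi,\Omega,\bar\Delta$ are bounded, and $\Omega,e_R,We_\Delta\to0$. In particular, if $L>0$ and $c\to0$ with all other data fixed,

$$
\varrho^*\ge(1-O(c))\frac{k_Rk_\Omega}{c\lambda_ML}. \tag{7}
$$

*Proof.* See Appendix A.

The proposition gives convergence to the critical set of $\Psi$, and it makes no claim that $R\to R_d$. Some regressors admit no escape at all.

**Proposition 2 (Regressors without Escape).** Suppose that $W$ is constant, or that there is a smooth $P:\mathsf{SO}(3)\to\mathbb R^p$ with $\dot P=W^T\Omega$ along every motion. Then $\varrho^*=\infty$ for all positive gains.

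*Proof.* See Appendix B.

The second case consists of conservative disturbances, such as the gravity moment due to an unknown center of mass. An escaping example must therefore be both attitude dependent and nonconservative.

### B. Sliding along the Constraint

For constants $a,b,\varepsilon>0$, define on a neighborhood of $\Sigma$

$$
\Gamma^\perp=\Gamma-\frac{r\cdot J\Gamma}{r\cdot Jr}\,r,\qquad X=ar+\frac{b\,\Gamma^\perp}{\sqrt{\Gamma^\perp\cdot J\Gamma^\perp}},
$$

$$
g=q(X),\qquad W_0=\varepsilon JX-\frac g\mu\,n. \tag{8}
$$

A prime denotes the derivative along the motion $R'=R\hat X$.

**Proposition 3 (Sliding Motion).** The following statements hold for every $J$.

(i) We have $n\cdot X=0$, and both $r\cdot JX$ and $j=X\cdot JX$ are constant.

(ii) We have $JX'=-(g/\mu)n$ and $g'=2q(X,X')$.

(iii) The constants $a,b,\varepsilon$ can be chosen, depending only on $J,r,\theta$, such that

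$$
g>0\quad\text{and}\quad W_0\cdot n<0\quad\text{on }\Sigma. \tag{9}
$$

*Proof.* See Appendix C.

Thus $X$ is the angular velocity of a motion along $\Sigma$ that requires only a normal reaction. The regressor $W_0$ is the sum of that reaction and a moment that accelerates the motion.

### C. Finite-Time Escape

**Proposition 4 (Escape for All Gains).** Let $p=1$, and suppose that the other constraints hold strictly on $\Sigma$. Fix $J$, $\Psi$, constants $a,b,\varepsilon$ satisfying (9), and positive numbers $k_R,k_\Omega,k_\Delta,L,\bar c,\bar t$. There are $\delta,M>0$ with the following property.

Let $0<c\le\bar c$, and let $W$ be any smooth regressor such that

$$
\|\dot W\|\le L\|\Omega\|,\qquad \|W-W_0\|\le\delta\ \text{ on }\Sigma. \tag{10}
$$

Then there is a nonempty open set of initial states with $\varrho\le M/c$ whose solutions escape before time $\bar t$. This set contains states with $e_\Delta=0$.

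*Proof.* See Appendix D.

Multiplying $W_0$ by a cutoff function gives a smooth regressor that equals $W_0$ on $\Sigma$. It is independent of the gains and of $G$, $\alpha$, and $R_d$, so one regressor defeats every tuning. In particular, no restriction on $c>0$ extends the convergence and boundedness conclusions of [2, Proposition 5] to all feasible initial states. Combining Propositions 1 and 4 for this regressor gives

$$
\varrho^*=\Theta(1/c)\qquad\text{as }c\to0.
$$

Since (5) depends only on $e_\Delta$, escape occurs even with $\Delta=\bar\Delta(0)=0$. The plant is then an undisturbed rigid body.

The mechanism can be described informally. Suppose that $\Omega\approx\sigma X$ with $\sigma$ large. The barrier supplies a moment of order $\sigma^2$, so $e_\Delta$ grows at a rate of order $c\sigma^2$, while $\dot\sigma\approx\varepsilon e_\Delta$. This suggests that $\ddot\sigma$ is of order $c\sigma^2$. The main task of the proof is to show that the body remains close to the sliding motion as its speed diverges, although it may bounce against the barrier and $J$ has no symmetry.

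For a spherical body, the regressor and the constant are explicit.

**Proposition 5 (Leading Constant).** Let $J=\lambda I$, and suppose that the other constraints hold strictly on $\Sigma$. Fix $\Psi,k_R,k_\Omega,k_\Delta$ and $\varepsilon_0>0$, and let

$$
W=\varepsilon_0(r+R^Tv)-r\times R^Tv, \tag{11}
$$

which satisfies (2) with $L=\sqrt{1+\varepsilon_0^2}$. Then

$$
\frac1L\le\liminf_{c\to0}\frac{c\lambda\varrho^*}{k_Rk_\Omega}
\le\limsup_{c\to0}\frac{c\lambda\varrho^*}{k_Rk_\Omega}
\le\csc^2\frac\theta2\,\sqrt{1+\frac{4\varepsilon_0^2\lambda k_\Delta}{k_\Omega^2}\cos^2\frac\theta2}. \tag{12}
$$

*Proof.* See Appendix E.

Taking $\varepsilon_0$ small shows that the leading constant in (7) cannot be increased by more than $\csc^2(\theta/2)$. This factor is $2$ at $\theta=\pi/2$, the largest angle allowed in [2]. It tends to $1$ as $\theta\to\pi$, which corresponds to a narrow keep-in cone. Hence (7) has the best leading constant that is valid for all $\theta\in(0,\pi)$.

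## IV. Numerical Examples

The following values are evaluations of the propositions and involve no simulation.

The numerical example of [2] has $W=I$, $\lambda_M<0.0106$, and

$$
k_R=0.4,\qquad k_\Omega=0.296,\qquad k_\Delta=0.5,\qquad c=1.
$$

Here $L=0$ and $k_c>0.16$, so (6) holds at every feasible initial state. That example is therefore globally safe. Its four cones are disjoint, so Proposition 4 also applies: the same body, cones, and gains admit escaping solutions for a different regressor.

Next, keep $k_R,k_\Omega,k_\Delta$, and take $J=0.01I$, one cone with $\theta=\pi/2$, and the regressor (11) with $\varepsilon_0=0.1$. For all sufficiently small $c$, Proposition 5 gives

$$
11.7/c\le\varrho^*\le23.7/c.
$$

## V. Conclusions

We have shown that a logarithmic barrier does not by itself keep the adaptive controller of [2] safe. For every rigid body, a bounded, matched disturbance model can produce finite escape along an isolated cone under every positive choice of gains. Among smooth attitude-dependent regressors, the worst-case safe radius has order $1/c$.

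These conclusions concern the unmodified update law. If the estimate is confined to a bounded set, for example by projection, then $\frac12\Omega\cdot J\Omega+k_R\Psi$ grows at most linearly in time and escape is impossible. The exact worst-case constant for a fixed cone angle is not determined here.

## Appendix

### A. Proof of Proposition 1

Let $z=e_\Delta-\gamma W^TJ\Omega$ and $D=k_\Omega I-\gamma WW^TJ$. Since $\gamma k_R=ck_\Delta$, the system (5) becomes

$$
\begin{aligned}
J\dot\Omega&=-k_Re_R-D\Omega+Wz,\\
\dot z&=-k_\Delta W^T\Omega-\gamma\dot W^TJ\Omega+\gamma W^T(D\Omega-Wz).
\end{aligned}\tag{13}
$$

Consider

$$
\mathcal V=\tfrac12\Omega\cdot J\Omega+k_R\Psi+\frac{\|z\|^2}{2k_\Delta}.
$$

Its derivative is

$$
\dot{\mathcal V}=-\Omega\cdot D\Omega+\frac c{k_R}\big(-\dot Wz\cdot J\Omega+Wz\cdot D\Omega-\|Wz\|^2\big).
$$

We have $\|D-k_\Omega I\|\le\gamma_0$ and $2Wz\cdot D\Omega\le\|Wz\|^2+\|D\Omega\|^2$. Therefore

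$$
\dot{\mathcal V}\le-\Big(k_c-\frac{cL\lambda_M}{k_R}\sqrt{2k_\Delta\mathcal V}\Big)\|\Omega\|^2-\frac c{2k_R}\|Wz\|^2. \tag{14}
$$

The triangle inequality and $\|J\Omega\|^2\le\lambda_M\varrho^2/k_\Delta$ give

$$
\sqrt{2k_\Delta\mathcal V}\le\big(1+\gamma B_W\sqrt{\lambda_M/k_\Delta}\big)\varrho.
$$

By (6), the coefficient in parentheses in (14) is initially positive. It remains positive, because $\mathcal V$ cannot increase while it is positive. The solution thus stays in a compact sublevel set of $\mathcal V$ and exists for all time.

By LaSalle's invariance principle [11], it approaches an invariant set on which $\Omega=0$ and $Wz=0$. On that set $We_\Delta=0$, and (13) gives $e_R=0$. Finally, (7) follows from $\gamma=O(c)$ and $k_c=k_\Omega-O(c)$. ∎

### B. Proof of Proposition 2

If $W$ is constant, (14) holds with $L=0$. Hence $\dot{\mathcal V}\le(2|k_c|/\lambda_m)\mathcal V$, and the solution stays in a compact set on every bounded time interval.

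In the conservative case, let

$$
\mathcal U=\tfrac12\Omega\cdot J\Omega+k_R\Psi-z\cdot P+(1+\max\|P\|)\sqrt{1+\|z\|^2}.
$$

This function is at least $\frac12\Omega\cdot J\Omega+k_R\Psi+\sqrt{1+\|z\|^2}$. In its derivative, the terms $\Omega\cdot Wz$ and $z\cdot\dot P$ cancel. By (13), there are constants $C_1,C_2,C_3$ such that

$$
\dot{\mathcal U}\le C_1(\|\Omega\|^2+\|\dot z\|)\le C_2(1+\|\Omega\|^2+\|z\|)\le C_3\,\mathcal U.
$$

The same conclusion follows. ∎

### C. Proof of Proposition 3

The vector $X$ lies in the span of $r$ and $\Gamma$, and $r\cdot J\Gamma^\perp=0$. Thus $n\cdot X=0$, $r\cdot JX=a\,r\cdot Jr$, and $j=a^2r\cdot Jr+b^2$. This proves (i).

Differentiating these three identities and using (4) gives

$$
n\cdot X'=-g,\qquad r\cdot JX'=0,\qquad X\cdot JX'=0.
$$

Since $r$ and $X$ span the plane normal to $n$, the vector $JX'$ is parallel to $n$. The first identity determines its coefficient. Also $h'=0$ and $\Gamma'\cdot X=0$, so $g'=2q(X,X')$. This proves (ii).

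Write $X=x_1r+x_2\Gamma$. Expanding $q$ gives $g=x_1x_2\|n\|^2$. We have $x_2>0$, and $x_1>0$ on the compact set $\Sigma$ when $b/a$ is small. Then

$$
W_0\cdot n=\varepsilon\,n\cdot JX-g\|n\|^2/\mu
$$

is negative on $\Sigma$ for small $\varepsilon$. This proves (iii). ∎

### D. Proof of Proposition 4

We establish an escape criterion that is also used in Appendix E. Define

$$
\beta=-\frac{W\cdot n}{\mu},\qquad \beta_0=-\frac{W_0\cdot n}{\mu},\qquad \ell=\min_\Sigma\beta_0g>0,
$$

$$
\kappa=\frac{k_\Omega}{\lambda_M},\qquad \sigma^*=\frac{\varepsilon jk_R}{c\ell}.
$$

Along a solution near $\Sigma$, define a shifted error $y$ and a reference speed $\sigma$ by

$$
y=e_\Delta+\gamma\beta\,n\cdot\Omega,\qquad \dot\sigma=\varepsilon y-\kappa\sigma,\qquad \sigma(0)=\sigma_0. \tag{15}
$$

**Lemma (Escape Criterion).** Fix $J,\Psi,a,b,\varepsilon,k_R,k_\Omega,k_\Delta,L,\bar c$ as in Proposition 4, and fix $\iota\in(0,1]$. There is $\delta_0>0$ for which the following holds.

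Let $0<\delta\le\delta_0$ and $0<c\le\bar c$, and let $W$ satisfy (10). Suppose that $\sigma_1,\rho>0$ and $T=4/\rho$ satisfy

$$
\begin{gathered}
\sigma_1\ge\max\{\delta^{-4},(1+\iota)\sigma^*\},\\
\Lambda:=\tfrac14\iota\varepsilon\gamma\ell\sigma_1\ge2\kappa\rho+3\rho^2,\\
(\lambda_M-\lambda_m+c+\delta^2)T\le\delta.
\end{gathered}\tag{16}
$$

Suppose that initially

$$
0<d<\delta,\qquad \Psi<\delta\sigma_0^2,\qquad \|\Omega/\sigma_0-X\|<\delta,\qquad 0<y<\sigma_0^{7/4}, \tag{17}
$$

and that one of the following holds:

(A) $\sigma_0=2\sigma_1$ and $\rho\ge6\kappa$;

(B) $\sigma_0>\sigma_1$ and $\varepsilon y(0)>\kappa\sigma_0$.

Then the solution escapes before time $T$.

*Proof.* We choose a small $\eta>0$ and then a small $\delta_0<\eta^2$. The constants denoted by $C$ or implicit in $O(\cdot)$ depend only on $J,\Psi,a,b,\varepsilon,k_R,k_\Omega,k_\Delta,L,\bar c$. In particular, they are independent of $\eta,\delta,c,T$, and the solution. Set

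$$
\omega=\frac\Omega\sigma,\qquad w=n\cdot\omega,\qquad \phi=\frac{\varepsilon y}\sigma,\qquad \zeta=\frac y{\sigma^2},\qquad \mathcal E=\lambda_M-\lambda_m+c+\frac\Psi\sigma.
$$

In Steps 1–5 we work on an interval $[0,t_1]\subset[0,T]$ on which the solution exists and

$$
d\le\eta^2,\qquad \Psi\le\eta^2\sigma^2,\qquad \|\omega-X\|\le\eta,\qquad \sigma\ge\sigma_1,\qquad 0\le y\le\sigma^{7/4}. \tag{18}
$$

These inequalities are initially strict. We show that they remain strict.

**Step 1: Rescaled dynamics.** On a fixed compact neighborhood of $\Sigma$, the other constraints hold strictly and $A,\mu,g,\beta_0$ are bounded away from zero. For small $\eta$, this neighborhood contains the attitudes in (18). Differentiating (3) gives

$$
k_Re_R=Nn+O(\Psi),\qquad N=\frac{k_RA}{\alpha d}.
$$

Moreover, $Nd=O(1)$ and $C^{-1}\le\Psi\le CN^{1/4}$. The distance to $\Sigma$ is $O(d)$, so (10) gives

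$$
W=W_0+O(\delta+d),\qquad \beta=\beta_0+O(\delta+d),\qquad \dot\beta=O(\sigma).
$$

We have $\dot d=-\sigma w$ and $e_\Delta=y+O(c\sigma)$. From (18) and $\sigma\ge\delta^{-4}$, we also have

$$
|w|\le\eta,\qquad 0\le\zeta\le\delta,\qquad 0\le\phi\le\varepsilon\delta\sigma,\qquad \sigma^{-1}=O(\mathcal E),\qquad \mathcal E=O(\sigma).
$$

Proposition 3 shows that $J^{-1}W_0=\varepsilon X+X'$. Using $\dot\sigma/\sigma=\phi-\kappa$ and $k_\Omega J^{-1}-\kappa I=O(\lambda_M-\lambda_m)$ in (5), we obtain

$$
\dot\omega=\phi(X-\omega)+\frac y\sigma X'-\frac N\sigma J^{-1}n+O\big((\delta+d)\phi+\mathcal E\big). \tag{19}
$$

By (4), it follows that

$$
\dot w=\sigma(g+O(\eta))-\frac{\mu N}\sigma+O(\phi+\mathcal E). \tag{20}
$$

Next, (4) and (5) give

$$
\begin{aligned}
\dot e_\Delta&=-k_\Delta W\cdot\Omega+\gamma\beta\mu N+\gamma\,O(\Psi),\\
\tfrac d{dt}(n\cdot\Omega)&=q(\Omega)-\mu N+O(\Psi+\sigma+y).
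\end{aligned}
$$

The terms containing $N$ cancel in $\dot y$. Each of $\Psi$, $\sigma$, $y$, and $\dot\beta\,n\cdot\Omega$ is $O(\eta\sigma^2)$, and $W_0\cdot X=\varepsilon j$. Hence

$$
\dot y=\gamma\sigma^2(\beta_0g+O(\eta))-k_\Delta\sigma(\varepsilon j+O(\eta)). \tag{21}
$$

In particular, $\dot y/\sigma^2=O(\mathcal E)$. Since $\kappa\zeta=\kappa\phi/(\varepsilon\sigma)=O(\delta\phi)$,

$$
\dot\zeta=\dot y/\sigma^2-2\zeta(\phi-\kappa)=O(\delta\phi+\mathcal E). \tag{22}
$$

Finally, $\dot\sigma/\sigma=O(\sigma)$ gives

$$
\frac d{dt}\frac{k_R\Psi}{\sigma^2}=\frac{Nw}\sigma+O(\Psi/\sigma). \tag{23}
$$

**Step 2: Accumulated error.** Equation (20) implies

$$
\frac d{dt}\frac w\sigma=-\frac{\mu N}{\sigma^2}+O(1).
$$

Since $w/\sigma$ is bounded, $\int_0^{t_1}N\sigma^{-2}dt\le C(1+T)$. Also

$$
\frac\Psi\sigma\le C\sigma^{-1/2}\Big(\frac N{\sigma^2}\Big)^{1/4}\le C\delta^2\Big(1+\frac N{\sigma^2}\Big).
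$$

The last condition in (16) therefore yields

$$
\int_0^{t_1}\mathcal E\,dt\le C\delta. \tag{24}
$$

We will use (24) through the following comparison. For constants $k>0$ and $m\ge0$, an integrating factor and $\phi\ge0$ show that

$$
\dot f\le-k\phi f+m\phi+C\mathcal E\quad\Longrightarrow\quad f\le\max\{f(0),m/k\}+C\delta. \tag{25}
$$

**Step 3: Motion normal to the constraint.** Define

$$
Q=w^2+2d\,q(\omega)-d^2\|\omega\|^2.
$$

Expanding $w^2$ as the Gram determinant of $r,\Gamma,\omega$ gives

$$
Q=\sin^2\theta\,\|\omega\|^2-(r\cdot\omega)^2-(\Gamma\cdot\omega)^2+2\cos\theta\,(r\cdot\omega)(\Gamma\cdot\omega).
$$

Since $\dot\Gamma\cdot\omega=0$, only the variation of $\omega$ contributes to $\dot Q$. Thus

$$
\dot Q=2w\,n\cdot\dot\omega+4d\,q(\omega,\dot\omega)-2d^2\,\omega\cdot\dot\omega.
$$

Let $\mathcal R$ denote any term of order $O(\eta\phi d+\delta\phi+\mathcal E)$. Substitute (19), and use $n\cdot X'=-g$, $2q(X,X')=g'$, and $Nd/\sigma=O(\mathcal E)$. The result is

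$$
\dot Q=-2\phi w^2-\frac{2(\mu N+gy)w}\sigma+\frac{2g'yd}\sigma+\mathcal R.
$$

We have $\dot\mu=O(\sigma)$ and $\dot g=\sigma(g'+O(\eta))$. Equations (20), (22), and (23) then give

$$
\begin{aligned}
\frac d{dt}\Big(\frac{2k_R\mu\Psi}{\sigma^2}\Big)&=\frac{2\mu Nw}\sigma+\mathcal R,\\
\frac d{dt}(-2\zeta gd)&=\frac{2gyw}\sigma-\frac{2g'yd}\sigma+\mathcal R,\\
\frac d{dt}(-\varepsilon\zeta wd)&=\phi w^2-\phi gd+\mathcal R.
\end{aligned}
$$

Adding these four identities shows that

$$
F=Q+\frac{2k_R\mu\Psi}{\sigma^2}-2\zeta gd-\varepsilon\zeta wd
$$

satisfies

$$
\dot F=-\phi(w^2+gd)+\mathcal R.
$$

By definition, $F=w^2+(2g+O(\eta))d+2k_R\mu\Psi/\sigma^2$. For small $\eta$, it follows that

$$
w^2+gd\le F-\frac{2k_R\mu\Psi}{\sigma^2}\le w^2+3gd,
$$

and the part $O(\eta\phi d)$ of $\mathcal R$ is at most $\phi gd/4$. Since $\phi\Psi/\sigma^2=O(\mathcal E)$, we obtain

$$
\dot F\le-\tfrac14\phi F+C(\delta\phi+\mathcal E).
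$$

By (17), $F(0)=O(\delta)$. The comparison (25) gives

$$
w^2+d+\Psi/\sigma^2\le C\delta. \tag{26}
$$

**Step 4: Motion tangent to the constraint.** Let

$$
f_1=r\cdot J(\omega-X),\qquad f_2=\omega\cdot J\omega+\frac{2k_R\Psi}{\sigma^2}-j.
$$

Both are initially $O(\delta)$. Since $r\cdot JX$ is constant and $r\cdot JX'=r\cdot n=0$, equations (19) and (26) give

$$
\dot f_1=-\phi f_1+O(\delta\phi+\mathcal E).
$$

In $\dot f_2$, the terms containing $N$ cancel by (23). Furthermore,

$$
\omega\cdot JX'=-gw/\mu=O(\sqrt\delta),\qquad 2\omega\cdot J(X-\omega)=j-\omega\cdot J\omega+O(\eta^2).
$$

Therefore

$$
\dot f_2=-\phi f_2+O\big((\eta^2+\sqrt\delta)\phi+\mathcal E\big).
$$

Apply (25) to $\pm f_1$ and $\pm f_2$, and note that

$$
2X\cdot J(\omega-X)=\omega\cdot J\omega-j+O(\eta^2).
$$

Together with (26), this shows that the inner products of $\omega-X$ with $n$, $Jr$, and $JX$ are all $O(\eta^2+\sqrt\delta)$.

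These three vectors form a basis. Indeed, $Jr$ and $JX$ are independent and normal to $J^{-1}n$, whereas $n\cdot J^{-1}n>0$. By compactness,

$$
\|\omega-X\|\le C(\eta^2+\sqrt\delta). \tag{27}
$$

For sufficiently small $\eta$, and then sufficiently small $\delta_0$, the bounds (26) and (27) make the first three inequalities in (18) strict.

**Step 5: Growth of the speed.** Since $\gamma\ell\sigma^*=k_\Delta\varepsilon j$ and $\sigma\ge(1+\iota)\sigma^*$, equation (21) gives

$$
\dot y\ge\gamma\ell\sigma\big[(1-C\eta)\sigma-(1+C\eta)\sigma^*\big]\ge\tfrac14\iota\gamma\ell\sigma^2, \tag{28}
$$

where we require $C\eta\le\iota/8$ when choosing $\eta$. In particular, $y$ stays positive.

In case (A), $\sigma\ge\sigma_0e^{-\kappa T}\ge2e^{-2/3}\sigma_1>\sigma_1$. In case (B), $e^{\kappa t}\dot\sigma$ is initially positive and is increasing, so again $\sigma>\sigma_1$.

At any time when $y=\sigma^{7/4}$, equations (15) and (21) would give

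$$
\frac d{dt}(\sigma^{7/4}-y)\ge\tfrac74\varepsilon\sigma^{5/2}-C\sigma^2>0
$$

for small $\delta_0$. There is thus no first such time. All inequalities in (18) are strict on $[0,t_1]$.

**Step 6: Escape.** Let $[0,t_e)$ be the maximal interval of existence. By continuity and Steps 1–5, the bounds (18) and (28) hold for all $t<\min\{t_e,T\}$. On this interval, $x=\sigma/\sigma_1\ge1$ satisfies

$$
\ddot x+\kappa\dot x\ge\Lambda x^2.
$$

Let $\nu=\dot x/x^{3/2}$. In both cases, $\nu(0)\ge-\rho$. Whenever $|\nu|\le\rho$, the second condition in (16) gives

$$
\dot\nu\ge\sqrt x\,\big(\Lambda-\tfrac32\rho^2-\kappa\rho\big)\ge\Lambda/2.
$$

Thus $\nu\ge\rho$ from time $4\rho/\Lambda\le4/(3\rho)$ onward. After that time,

$$
\frac d{dt}x^{-1/2}\le-\rho/2.
$$

Since $0<x^{-1/2}\le1$, this can continue for at most $2/\rho$. Hence $t_e\le10/(3\rho)<T$.

The function $e^{\kappa t}\sigma$ is increasing, so $\sigma$ has a limit at $t_e$. If the limit were finite, (18) would bound $\Psi$, $\Omega$, and $e_\Delta$, and the solution could be continued. Therefore $\sigma\to\infty$, and for small $\eta$,

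$$
\|\Omega\|\ge(\|X\|-\eta)\sigma\to\infty.
$$

If $d$ were bounded away from zero, then $e_R$ would be bounded. The right-hand side of (5) would grow at most linearly in $(\Omega,e_\Delta)$, which excludes blow-up in finite time. Thus $\liminf_{t\uparrow t_e}d=0$, and the lemma is proved. ∎

To prove Proposition 4, take $\iota=1$. Fix $\delta\le\delta_0$ small enough that $\beta>0$ whenever $0<d<\delta$ and (10) holds. Choose $\rho\ge\max\{6\kappa,4/\bar t\}$ so large that the last condition in (16) holds with $c=\bar c$.

Fix $R(0)$ with $0<d<\delta$, and set $\sigma_1=M_1/c$ and $\sigma_0=2\sigma_1$. The quantities $c\sigma^*$ and $\gamma/c$ are independent of $c$. Hence one sufficiently large $M_1$ gives (16) and $\Psi(R(0))<\delta\sigma_0^2$ for every $c\le\bar c$. Now take

$$
e_\Delta(0)=0,\qquad \Omega(0)=\sigma_0X+\tau n.
$$

Then $y(0)=\gamma\beta\tau\|n\|^2$, so (17) holds for small $\tau>0$. This state satisfies $\varrho<M/c$ for a constant $M$ independent of $c$ and $W$.

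The inequalities on the initial state are strict, so they hold on an open neighborhood of it. Case (A) of the lemma applies throughout that neighborhood. ∎

### E. Proof of Proposition 5

For (11), we have

$$
\|\dot W\|^2=\varepsilon_0^2\|\dot\Gamma\|^2+\|r\times\dot\Gamma\|^2\le(1+\varepsilon_0^2)\|\Omega\|^2.
$$

The lower bound in (12) follows from (7).

For the upper bound, choose $a=(1+\cos\theta)/\sqrt\lambda$, $b=\sin\theta$, and $\varepsilon=\varepsilon_0/\sqrt\lambda$. On $\Sigma$,

$$
X=\frac{r+\Gamma}{\sqrt\lambda},\qquad g=\mu=\frac{\sin^2\theta}\lambda,\qquad W_0=W,\qquad \beta_0=\lambda.
$$

Thus (9) holds, and (10) holds for every $\delta>0$. Moreover,

$$
j=4\cos^2\frac\theta2,\qquad \ell=\sin^2\theta,\qquad \frac{\kappa\sigma^*}\varepsilon=\frac{k_Rk_\Omega}{c\lambda\sin^2(\theta/2)}.
$$

Fix $\iota\in(0,1]$ and $\bar c=1$, and set $\sigma_1=(1+\iota)\sigma^*$. Then $\Lambda$ is independent of $c$. Fix $\rho>0$ such that the second condition in (16) holds, and then fix $\delta\le\min\{\delta_0,1/(2T)\}$. Since $\lambda_M=\lambda_m$, all of (16) holds for sufficiently small $c$.

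Fix $R(0)$ with $0<d<\delta$, and take

$$
\sigma_0=(1+2\iota)\sigma^*,\qquad \Omega(0)=\sigma_0X,\qquad e_\Delta(0)=(1+3\iota)\frac{\kappa\sigma^*}\varepsilon.
$$

Here $y(0)=e_\Delta(0)$, and both $y(0)$ and $\sigma_0$ are constant multiples of $1/c$. Thus (17) and case (B) hold for small $c$, and the solution escapes. Consequently,

$$
(\varrho^*)^2\le(1+3\iota)^2\Big(\frac{\kappa\sigma^*}\varepsilon\Big)^2\Big(1+\frac{k_\Delta j\varepsilon^2}{\kappa^2}\Big)+2k_\Delta k_R\Psi(R(0)).
$$

Multiplying by $(c\lambda/(k_Rk_\Omega))^2$, letting $c\to0$, and then letting $\iota\to0$ proves (12). ∎
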